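# A Short Proof of the Minimax Theorem for Wavelet-Vaguelette Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A function supported in a cube of $\mathbb R^d$ is observed, in Gaussian white noise, through an operator having a Wavelet-Vaguelette Decomposition (WVD) with quasi-singular values $2^{-j\alpha}$, $\alpha\ge0$. Donoho determined the minimax rate and the minimax linear rate, for squared $L^2$ loss, over balls of the Besov space $B^\sigma_{p,q}$ with $\sigma>(2\alpha+d)(1/p-1/2)_+$. He showed that soft thresholding tuned to the ball attains the first rate, and that the second is slower when $p<2$.

We derive the whole theorem from three elementary facts: a two-point Gaussian bound, a pointwise inequality for the soft threshold, and the agreement of the first two moments of a hypercube and a cross-polytope. The proof needs no comparison of noise models, no oracle inequality, and no reduction to diagonal estimators.

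**Keywords.** Linear Inverse Problems, Wavelets, Vaguelettes, Soft Thresholding, Besov Spaces, Minimax Risk, Minimax Linear Risk.

## 1 Introduction

Consider the problem of estimating a function $f$ from the indirect data

$$Y(du)=(Kf)(u)\,du+\epsilon W(du), \tag{1}$$

where $K$ is a linear operator, such as integration or the Radon transform, and $W$ is Gaussian white noise. When $K$ has a WVD, each wavelet coefficient of $f$ has an unbiased linear estimate, and one may apply a threshold to these estimates. Theorem 4 of Donoho (1995) says that, over sufficiently smooth Besov balls, this procedure attains the minimax rate, and that no linear procedure does so when $p<2$. Our purpose is to prove that theorem in a few lines of calculation.

### 1.1 The Bayes-Minimax Approach

The original proof [5, Sections 7–9] relaxes the Besov constraint to a moment constraint on priors. It uses the near-orthogonality of the vaguelettes to pass to independent noise, and evaluates the resulting Bayes-minimax risk by renormalization. Thresholding is treated by a minimax theorem and the scalar risk comparisons of Donoho and Johnstone (1994, 1998). Linear estimators require a second passage to independent noise, a reduction to diagonal rules, and the quadratic hulls of Donoho, Liu, and MacGibbon (1990).

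### 1.2 Later Simplifications

Parts of this argument have since been shortened. For direct data, Delyon and Juditsky (1996) obtain exact rates with explicit thresholds, which grow like $\sqrt{j-J}$ above a critical level $J$. Lee and Lucier (2001) give another analysis of the convergence of WVD shrinkage.

The standard treatment today is that of Johnstone (2013) and Johnstone and Paul (2014). There one bounds the risk at each level by an oracle inequality and sums over several zones of levels. Lower bounds come from a covariance comparison and the minimax theory of $\ell^p$ balls. The linear risk is usually still found from the quadratic hull.

In work on bounded variation, up to logarithmic factors, del Álamo and Munk (2019) observed that the frame property of the vaguelettes can be replaced by bounds on individual norms. We adopt essentially their assumptions.

### 1.3 The Present Argument

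Our proof rests on two choices.

- *The thresholds grow geometrically, relative to the noise, above the critical level.* The strict inequality imposed on $\sigma$ leaves room for this. One moment of the noise then replaces the Gaussian tail bounds, and all the fine levels are summed in one geometric series.

- *One hypercube bound supplies both lower bounds.* A linear estimator has the same average risk over a hypercube as over a family of single spikes. When $p<2$, the spikes can lie in the Besov ball while the hypercube lies far outside it. The argument applies directly to the data (1) and to any linear estimator, so there is nothing to whiten or diagonalize, and no hull to compute.

### 1.4 Contents

Section 2 states the theorem. Sections 3, 4, and 5 treat the minimax lower bound, thresholding, and linear estimators, each by means of one lemma. Section 6 discusses the assumptions and the ancestry of the lemmas.

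## 2 The Estimation Problem

We write $\lesssim$ and $\asymp$ for relations holding up to positive constants that do not depend on $\epsilon$, $f$, the estimator, or the indices $j$ and $\lambda$. Throughout, $\epsilon$ is sufficiently small.

### 2.1 Objects and Operators

Fix a cube $Q\subset\mathbb R^d$ and an inhomogeneous orthonormal basis of compactly supported wavelets, starting at level $\ell$. Among the basis functions whose supports overlap $Q$, let $\Lambda_{\ell-1}$ index the father wavelets, and let $\Lambda_j$, $j\ge\ell$, index the wavelets of level $j$. All are denoted $\psi_\lambda$. An $L^2$ function supported in $Q$ has the expansion $f=\sum\theta_\lambda\psi_\lambda$, where $\theta_\lambda=\langle f,\psi_\lambda\rangle$.

Supports at level $j$ have diameter $\asymp2^{-j}$, so $\#\Lambda_j\lesssim2^{jd}$. For the same reason, for all large $j$ we can choose a set $S_j\subset\Lambda_j$ of wavelets supported inside $Q$, with

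$$2^{jd}\lesssim N_j:=\#S_j\le2^{jd}.$$

Let $0<p,q\le\infty$, $C>0$, and $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$. The Besov ball $\mathcal F$ consists of the $L^2$ functions supported in $Q$ with

$$\big\|\big(2^{js}\|\theta_j\|_p\big)_{j\ge\ell}\big\|_{\ell^q}\le C,\qquad s=\sigma+d/2-d/p. \tag{2}$$

As in [5], the coefficients in $\Lambda_{\ell-1}$ are unrestricted.

We assume that $K$ has the following two properties, for some $\alpha\ge0$ and $B<\infty$.

**(A)** For $\lambda\in\Lambda_j$, $j\ge\ell-1$, there is a function $\gamma_\lambda$ with $\|\gamma_\lambda\|_2\le B2^{j\alpha}$ and $\int\gamma_\lambda\,Kf\,du=\langle f,\psi_\lambda\rangle$ for all $f\in\mathcal F$.

**(B)** For $\lambda\in\Lambda_j$, $j\ge\ell$, we have $\|K\psi_\lambda\|_2\le B2^{-j\alpha}$.

Both follow from the definition of an inhomogeneous WVD with $\kappa_j=2^{-j\alpha}$. That definition provides $K^*u_\lambda=\kappa_j\psi_\lambda$ and $K\psi_\lambda=\kappa_jv_\lambda$, with $(u_\lambda)$ and $(v_\lambda)$ nearly orthonormal, hence bounded in norm. Take $\gamma_\lambda=u_\lambda/\kappa_j$. The definition also provides bounded coefficient functionals for the finitely many father wavelets, and their norms can be absorbed in $B$.

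### 2.2 The Estimators

An estimator $\hat f$ is a measurable function of $Y$ with values in $L^2(Q)$. Its risk is

$$R(\hat f,f)=E\|\hat f-f\|^2_{L^2(Q)}.$$

It is *linear* if it has the form $\hat f=LY=LKf+\epsilon LW$ for a linear map $L$.

Put $\epsilon_j=\epsilon2^{j\alpha}$. By (A),

$$y_\lambda:=\int\gamma_\lambda\,dY=\theta_\lambda+e_\lambda,\qquad\lambda\in\Lambda_j, \tag{3}$$

where $e_\lambda$ is centered normal with standard deviation at most $B\epsilon_j$. With $\delta_t(y)=\operatorname{sgn}(y)(|y|-t)_+$, the *threshold estimators* are the restrictions to $Q$ of

$$\hat f=\sum_{j\ge\ell-1}\sum_{\lambda\in\Lambda_j}\delta_{t_j}(y_\lambda)\psi_\lambda,\qquad t_j\ge0.$$

Let $\mathcal R^*$, $\mathcal R^W$, and $\mathcal R^L$ be the infima of $\sup_{\mathcal F}R(\hat f,f)$ over all estimators, threshold estimators, and linear estimators, respectively.

### 2.3 Statement of the Result

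**Theorem 1 (Donoho).** *Let $K$ satisfy (A) and (B), as it does if it has an inhomogeneous WVD with $\kappa_j=2^{-j\alpha}$. Suppose that $\sigma>0$ and*

$$\sigma>\frac{2-p}{p}\,\alpha+d\Big(\frac1p-\frac12\Big). \tag{4}$$

*Put $p_-=\min(p,2)$ and*

$$r=\frac{\sigma}{\sigma+d/2+\alpha},\qquad r'=\frac{\sigma+d(1/2-1/p_-)}{\sigma+d(1-1/p_-)+\alpha}.$$

*Then, as $\epsilon\to0$,*

$$\mathcal R^*\asymp\mathcal R^W\asymp\epsilon^{2r},\qquad\mathcal R^L\asymp\epsilon^{2r'}.$$

*If $p<2$, then $r'<r$.*

The condition $\sigma>0$ follows from (4) when $p\le2$. When $p>2$ it is tacit in [5], and Section 6.2 shows that it is necessary.

### 2.4 The Critical Levels

Set

$$\nu=\alpha+d/2,\qquad\sigma'=\sigma+d/2-d/p_-,\qquad V_j=2^{jd}\epsilon_j^2=\epsilon^22^{2j\nu}.$$

The two assumptions on $\sigma$ say exactly that

$$\beta:=p_-(\sigma+\nu)>2\nu. \tag{5}$$

They imply $\sigma'>0$. We have $r=\sigma/(\sigma+\nu)$ and $r'=\sigma'/(\sigma'+\nu)$, so $r'<r$ if $p<2$ and $r'=r$ otherwise.

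Let $J$ and $J'$ be the largest integers such that

$$\epsilon2^{J(\sigma+\nu)}\le C,\qquad\epsilon2^{J'(\sigma'+\nu)}\le C. \tag{6}$$

Both left sides are $\asymp1$. Hence $J,J'\to\infty$ as $\epsilon\to0$, and

$$V_J\asymp\epsilon^{2r},\qquad V_{J'}\asymp2^{-2J'\sigma'}\asymp\epsilon^{2r'}. \tag{7}$$

Finally, every $f\in\mathcal F$ obeys

$$\|\theta_j\|_2\le\|\theta_j\|_{p_-}\lesssim2^{-j\sigma'},\qquad j\ge\ell. \tag{8}$$

For $p\le2$ this follows from (2), since $s=\sigma'$. For $p>2$, combine (2) with Hölder's inequality $\|\theta_j\|_2\le(\#\Lambda_j)^{1/2-1/p}\|\theta_j\|_p$.

## 3 Lower Bound by Hypercubes

For $j$ large and $a>0$, let $\mathcal H_j(a)$ be the set of the $2^{N_j}$ functions $a\sum_{\lambda\in S_j}\pm\psi_\lambda$. The next lemma does not require them to belong to $\mathcal F$.

**Lemma 1.** *If $a\le\epsilon_j$, the average risk of any estimator over $\mathcal H_j(a)$ is at least $e^{-B-B^2/2}N_ja^2$.*

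We use the Gaussian shift formula: for $h\in L^2(du)$ and measurable $G\ge0$,

$$E\,G(W+h)=E\big[G(W)\,e^{W(h)-\|h\|_2^2/2}\big],\qquad W(h)=\int h\,dW.$$

This is just the ratio of two normal densities, since in an orthonormal basis beginning with $h/\|h\|_2$ only the first coordinate of $W$ is shifted.

**Proof.** The $\psi_\lambda$, $\lambda\in S_j$, are orthonormal in $L^2(Q)$. So the loss is at least $\sum_{S_j}(\langle\hat f,\psi_\lambda\rangle-\theta_\lambda)^2$.

Fix $\lambda\in S_j$, and split $\mathcal H_j(a)$ into pairs $f_0\pm a\psi_\lambda$. For such a pair the data are $Kf_0+\epsilon(W\pm h)$, where $h=aK\psi_\lambda/\epsilon$. By (B), $\|h\|_2\le B$. Let $T$ be the value of $\langle\hat f,\psi_\lambda\rangle$ at the data $Kf_0+\epsilon W$. The mean squared error in coordinate $\lambda$, averaged over the pair, is

$$\frac12\sum_\pm E\big[(T\mp a)^2e^{\pm W(h)-\|h\|_2^2/2}\big]\ \ge\ a^2\,E\,e^{-|W(h)|-B^2/2}\ \ge\ a^2e^{-B-B^2/2}.$$

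The first step uses $(T-a)^2+(T+a)^2\ge2a^2$. The second uses Jensen's inequality and $E|W(h)|\le B$. Average over the pairs and sum over $\lambda$. ∎

For a member of $\mathcal H_J(\epsilon_J)$, the left side of (2) is

$$2^{Js}N_J^{1/p}\epsilon_J\le\epsilon2^{J(\sigma+\nu)}\le C.$$

Thus $\mathcal H_J(\epsilon_J)\subset\mathcal F$, and Lemma 1 gives

$$\mathcal R^*\gtrsim N_J\epsilon_J^2\asymp V_J\asymp\epsilon^{2r}. \tag{9}$$

## 4 Shrinkage with Geometric Thresholds

**Lemma 2.** *Let $t>0$ and $m\ge2$. For all real $\theta$ and $e$,*

$$|\delta_t(\theta+e)-\theta|^2\le4t^2\big(|\theta/t|^{p_-}+|e/t|^m\big).$$

**Proof.** Put $y=\theta+e$ and $\Delta=|\delta_t(y)-\theta|$. Since $\delta_t(y)$ is the point of $[y-t,y+t]$ nearest to $0$, we have $\Delta\le t+|e|$.

If $|e|>t$, then $(\Delta/2t)^2\le|e/t|^2\le|e/t|^m$.

If $|e|\le t$, the interval contains $\theta$, so $\delta_t(y)$ lies between $0$ and $\theta$. Then $\Delta\le\min(2t,|\theta|)$, and $(\Delta/2t)^2\le\min(1,|\theta/t|)^2\le|\theta/t|^{p_-}$. ∎

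By (5), the number $\eta=(\beta-2\nu)/3$ is positive. Take $m=\beta/\eta>3$, and choose

$$t_j=0\quad(j\le J),\qquad t_j=2^{(j-J)\eta}\epsilon_j\quad(j>J).$$

The loss in $L^2(Q)$ is at most the sum of the squared errors in the coefficients. By (3), the levels $j\le J$ contribute $\lesssim\sum_{j\le J}V_j\lesssim V_J$ to the risk.

Now let $j=J+n$ with $n\ge1$. From $t_j\ge\epsilon_j$, (8), and the choice of $J$,

$$\sum_{\Lambda_j}|\theta_\lambda/t_j|^{p_-}\lesssim\big(2^{j\sigma'}\epsilon_j\big)^{-p_-}=2^{jd}\big(\epsilon2^{j(\sigma+\nu)}\big)^{-p_-}\asymp2^{jd}2^{-n\beta}.$$

From (3) and the finiteness of the $m$-th normal moment,

$$\sum_{\Lambda_j}E|e_\lambda/t_j|^m\lesssim2^{jd}2^{-n\eta m}=2^{jd}2^{-n\beta}.$$

By Lemma 2, level $j$ therefore contributes at most a constant times

$$t_j^2\,2^{jd}2^{-n\beta}=V_J\,2^{n(2\eta+2\nu-\beta)}=V_J\,2^{-n\eta}.$$

Summing over $n$ shows that the series defining $\hat f$ converges in $L^2$ almost surely, and that

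$$\mathcal R^*\le\mathcal R^W\lesssim V_J\asymp\epsilon^{2r}.$$

Together with (9), this proves the assertions about $\mathcal R^*$ and $\mathcal R^W$.

## 5 Linear Estimators

### 5.1 Upper Bound by Truncation

The estimator $\sum_{j\le J'}\sum_{\Lambda_j}y_\lambda\psi_\lambda$ is linear. By (3), (8), and (7),

$$\mathcal R^L\lesssim\sum_{j\le J'}V_j+\sum_{j>J'}2^{-2j\sigma'}\lesssim\epsilon^{2r'}.$$

### 5.2 Lower Bound by Spikes

If $p\ge2$, then $r'=r$, and (9) already gives $\mathcal R^L\gtrsim\epsilon^{2r'}$. For $p<2$ we use the cross-polytope $\mathcal X_j(a)$, which consists of the $2N_j$ spikes $\pm a\sqrt{N_j}\,\psi_\lambda$, $\lambda\in S_j$.

**Lemma 3.** *A linear estimator has the same average risk over $\mathcal X_j(a)$ as over $\mathcal H_j(a)$.*

**Proof.** Write $\hat f-f=Z+Df$, where $Z=\epsilon LW$ and $D=LK-I$. Over either set, $\theta_\lambda$ has average $0$, and $\theta_\lambda\theta_\mu$ has average $a^21_{\{\lambda=\mu\}}$, for $\lambda,\mu\in S_j$. Expanding the square, with norms in $L^2(Q)$, we get in both cases

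$$\operatorname{ave}_f\|Z+Df\|^2=\|Z\|^2+a^2\sum_{\lambda\in S_j}\|D\psi_\lambda\|^2.$$

Take expectations. ∎

Let $p<2$, so that $s=\sigma'$. For a member of $\mathcal X_{J'}(\epsilon_{J'})$, the left side of (2) is

$$2^{J's}\sqrt{N_{J'}}\,\epsilon_{J'}\le\epsilon2^{J'(\sigma'+\nu)}\le C.$$

Thus $\mathcal X_{J'}(\epsilon_{J'})\subset\mathcal F$. Lemmas 3 and 1 give

$$\mathcal R^L\gtrsim N_{J'}\epsilon_{J'}^2\asymp V_{J'}\asymp\epsilon^{2r'}.$$

Theorem 1 is proved. ∎

## 6 Discussion

### 6.1 What the Proof Uses

The joint law of the errors $e_\lambda$ never entered. The upper bounds use only $E|e_\lambda|^m\lesssim\epsilon_j^m$ for the one value of $m$ chosen in Section 4, so they hold for any errors with this property, however dependent. The lower bounds compare functions differing in a single wavelet, so they involve $K$ only through the norms in (B).

In applications one can therefore dispense with the theory of vaguelettes. Here are two examples, for $C^1$ wavelets of compact support.

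- *Integration, $\alpha=1$.* Integration by parts gives (A) with $\gamma_\lambda=-\psi_\lambda'$. The primitive of the mother wavelet has compact support, and dilation gives (B).

- *Radon transform in the plane, $\alpha=1/2$.* For compactly supported $f\in L^2$ with Fourier transform $\tilde f$, the projection-slice theorem gives $\|Kf\|_2^2=c\int|\tilde f(\omega)|^2|\omega|^{-1}d\omega<\infty$. Dilation gives (B). The Cauchy–Schwarz inequality in the frequency domain gives $|\langle f,\psi_\lambda\rangle|\lesssim2^{j/2}\|Kf\|_2$, and the Riesz representation theorem then gives (A).

### 6.2 Limitations

The condition $\sigma>0$ cannot be dropped. Suppose $\sigma\le0$, fix $\epsilon$, and put $a=C2^{-jd/2}$. For large $j$ we have $\mathcal H_j(a)\subset\mathcal F$ and $a\le\epsilon_j$. Lemma 1 then gives $\mathcal R^*\gtrsim1$, so the minimax risk does not tend to zero.

As in Donoho's theorem, the thresholds depend on the ball, and the conclusions concern rates. Our constants are crude, and for good constants one should return to the Bayes-minimax method. For adaptation, and for the different rates that occur when (4) fails, see Johnstone and Paul (2014).

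### 6.3 Precedents

Lemma 1 is the hypercube argument of Assouad (1983), written out for the model (1). Condition (B) appears as the hypothesis for a lower bound in del Álamo and Munk (2019).

Lemma 2 is a power-function form of a familiar device, which separates the cases of small and large noise. Delyon and Juditsky (1996) use that device, and theirs is the closest antecedent of Section 4. Treating successive levels above a critical one with increasing severity is also familiar in nonlinear approximation; see Birgé and Massart (2000).

Lemma 3 expresses the principle behind the quadratic hull of Donoho, Liu, and MacGibbon (1990), namely that linear risk depends only on second moments. Single spikes are established test functions for linear estimators; see, for example, Donoho, Johnstone, Kerkyacharian, and Picard (1996).

The contribution of this paper is the arrangement described in Section 1.3, under which these three lemmas suffice for the entire theorem.
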